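\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\hat{f}_t}
\newcommand{\fu}{\hat{f}_u}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\price}{price}

\title{PAC-Bayesian aggregation of affine estimators:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Montuelle and Le Pennec proved that slightly overpenalized exponential
weights over affine estimators satisfy oracle inequalities, in probability
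and in expectation, under possibly dependent sub-Gaussian noise. We give a
short, self-contained proof of their general theorem. The exponential moment
computation at its core is replaced by a one-line check that a quadratic
polynomial is non-negative. The constants obtained are never larger, and the
range of temperatures is wider.
\end{abstract}

\tableofcontents

\section{Introduction}

The setting of this note is regression on a fixed design,
\[ Y_i=f_0(x_i)+W_i,\qquad i=1,\dots,n, \]
where $f_0$ is unknown and the noise vector $W$ is sub-Gaussian. A collection
$\{\ft,\ t\in\T\}$ of estimators, each affine in $Y$, is given. The
exponentially weighted aggregate (EWA) averages them with weights proportional
to $\exp(-\tilde r_t/\beta)\,d\pi(t)$, where $\tilde r_t$ is a penalized risk
estimate, $\pi$ a prior and $\beta$ a temperature. An oracle inequality
compares the loss of this average with that of the best member of the
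collection. It is called sharp if its leading constant is $1$, and weak
otherwise.

For Gaussian noise, sharp inequalities in expectation are due to
\citet{LB} for projections and to \citet{DS} for more general affine
estimators. \citet{D} has a short proof in expectation for candidates that do
not depend on the data. In probability, \citet{DRZ} showed that exponential
weights are suboptimal. Sharp bounds for affine estimators are then available
for other procedures, namely $Q$-aggregation \citep{DRXZ,B} and, for convex
aggregation, Mallows' criterion \citep{P}. For the EWA itself, \citet{DRXZ}
proved a weak inequality in probability under Gaussian white noise.

\citet{MLP} extended this to dependent sub-Gaussian noise and to arbitrary
priors, and obtained a family of inequalities running from a weak one to a
sharp one. We know of no other proof of their theorem. Their argument takes
some six pages. It expands a quadratic polynomial in $W$, linearizes it with
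an auxiliary Gaussian vector, and applies a bound of \citet{HKZ} on
non-central Gaussian quadratic forms. It then estimates the resulting cross
terms and solves a second degree inequality for an auxiliary parameter
$\gamma$. The variational characterization of Gibbs measures and a change of
measure conclude.

In this note we prove the same theorem without computing or bounding the
linear term of that polynomial. Lemma~\ref{lem:noise} shows that it is enough
to dominate the polynomial pointwise by a multiple of $\|w\|^2$, and to know
an upper bound on its quadratic part. For a suitable choice of the polynomial,
the domination is just $2w^\top z-\kappa\|z\|^2\le\|w\|^2/\kappa$. There are
then no cross terms to estimate and no equation to solve for $\gamma$. The
only fact used about Gaussian laws, besides their density, is their stability
under convolution.

Several ingredients are borrowed. Comparing estimators in pairs after
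subtracting a multiple of $\|\ft-\fu\|^2$ is done in \citep{DRXZ,B,MLP}, and
the interpolation parameter $\delta$ comes from \citep{MLP}. Averaging an
exponential bound over a Gaussian law is the method of mixtures
\citep{RS,PKL}, which is also the idea behind \citep{HKZ}; see \citep{RW} for
its reading in terms of likelihood ratios. Lemma~\ref{lem:weights} is a direct
form of the usual PAC-Bayesian step \citep{C,AL,MLP}. Our contribution is the
pointwise formulation of Lemma~\ref{lem:noise}, together with the choice
\eqref{eq:h} that makes its hypothesis immediate.

\section{Framework and aggregate}
\label{sec:framework}

We identify $f_0$ with the vector $(f_0(x_i))_{i\le n}$, so that $Y=f_0+W$.
The Euclidean norm is denoted by $\|\cdot\|$ and the order on symmetric
matrices by $\preceq$. The noise satisfies, for some $\sigma>0$,
\begin{equation}\label{eq:subg}
 \E\exp(\alpha^\top W)\le\exp\left(\sigma^2\|\alpha\|^2/2\right)
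 \qquad\text{for all }\alpha\in\R^n.
\end{equation}
The estimators are $\ft=A_t(Y-b)+b+b_t$, with deterministic vectors $b,b_t$
and deterministic symmetric matrices $0\preceq A_t\preceq VI$, for some
$V>0$. Equivalently,
\[ \ft=b+m_t+A_tW,\qquad m_t=A_t(f_0-b)+b_t . \]
As in \citep{MLP}, let $\widetilde{\|f_0-b\|}_\infty$ be the least $C\ge0$
with $\|A_t(f_0-b)\|^2\le C^2\tr(A_t^2)$ for all $t$. Then
\begin{equation}\label{eq:B}
 \|m_t\|^2\le2B_t,\qquad\text{where }
 B_t=\widetilde{\|f_0-b\|}_\infty^2\tr(A_t^2)+\|b_t\|^2 .
\end{equation}

Given a probability measure $\pi$ on $\T$, a temperature $\beta>0$ and a
deterministic penalty $\pen:\T\to[0,\infty)$, put
\begin{gather*}
 \tilde r_t=\|Y-\ft\|^2+2\sigma^2\tr(A_t)-n\sigma^2+\pen(t),\\
 d\rho(t)=\frac{e^{-\tilde r_t/\beta}}{\int e^{-\tilde r/\beta}d\pi}\,d\pi(t),
 \qquad f_{EWA}=\int\ft\,d\rho(t).
\end{gather*}
All functions of $t$ are assumed measurable. Both integrals converge because
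$\tilde r_t\ge\|Y-\ft\|^2-n\sigma^2$.

Our theorems share one conclusion, which depends on a number $\gamma\ge0$ and
on deterministic numbers $s_t\ge0$. Let $N=\{\nu>0:(1+\nu)\gamma<1\}$ and
\begin{gather*}
 \epsilon'(\nu)=\frac{(1+\nu)\gamma}{1-(1+\nu)\gamma},\qquad
 \epsilon(\nu)=\frac{1+\nu}{\nu}\,\epsilon'(\nu),\\
 \price(t)=\pen(t)+2\sigma^2\tr(A_t)+s_t .
\end{gather*}
We say that \emph{the oracle inequalities hold with $(\gamma,s)$} if the
following two statements are true, where $\mu$ ranges over all probability
measures on $\T$ and $\inf\emptyset=+\infty$.
\begin{itemize}
\item For each $\eta\in(0,1]$, with probability at least $1-\eta$,
\begin{multline}\label{eq:prob}
 \|f_0-f_{EWA}\|^2\le\inf_{\nu\in N}\inf_\mu\bigg\{
 (1+\epsilon(\nu))\int\|f_0-\ft\|^2d\mu(t)\\
 +(1+\epsilon'(\nu))\left(\int\price(t)\,d\mu(t)+2\beta\KL(\mu,\pi)
 +\beta\ln\frac1\eta\right)\bigg\}.
\end{multline}
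\item In expectation,
\begin{multline}\label{eq:exp}
 \E\|f_0-f_{EWA}\|^2\le\inf_{\nu\in N}\inf_\mu\bigg\{
 (1+\epsilon(\nu))\int\E\|f_0-\ft\|^2d\mu(t)\\
 +(1+\epsilon'(\nu))\left(\int\price(t)\,d\mu(t)+2\beta\KL(\mu,\pi)\right)
 \bigg\}.
\end{multline}
\end{itemize}

\section{Choices of penalty and first results}

To ease comparison with earlier work, we first take $\T$ countable and $V=1$.
The reference result for Gaussian white noise is the following.

\begin{prop}[\citet{DRXZ}]
Let $W\sim\mathcal N(0,\sigma^2I)$, let $\T$ be finite, and take
$\pen(t)=2\sigma^2\tr(A_t)$ and $\beta\ge64\sigma^2$. With probability at
least $1-\eta$,
\[
 \|f_0-f_{EWA}\|^2\le\min_t\left\{\Big(1+\frac{128\sigma^2}{3\beta}\Big)
 \|f_0-\ft\|^2+8\sigma^2\tr(A_t)+3\beta\ln\frac1{\pi_t\eta}\right\}.
\]
\end{prop}

\citet{MLP} obtain a weak inequality under \eqref{eq:subg} alone, for
$\beta\ge20\sigma^2$. Our argument gives it, with their penalty, for
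$\beta>4\sigma^2$.

\begin{prop}\label{prop:weak}
Let $\beta>4\sigma^2$ and
$\pen(t)\ge\frac{4\sigma^4}{\beta-4\sigma^2}\tr(A_t^2)$. With probability at
least $1-\eta$,
\begin{multline*}
 \|f_0-f_{EWA}\|^2\le\inf_t\bigg\{
 \frac{\beta+4\sigma^2}{\beta-4\sigma^2}\|f_0-\ft\|^2\\
 +\frac{\beta}{\beta-4\sigma^2}
 \Big(\pen(t)+2\sigma^2\tr(A_t)+\beta\ln\frac1{\pi_t^2\eta}\Big)\bigg\}.
\end{multline*}
\end{prop}

As in \citep{MLP}, the inequality becomes sharp when the penalty also accounts
for the size of the signal.

\begin{prop}\label{prop:sharp}
Let $\beta>4\sigma^2$ and
$\pen(t)\ge\frac{4\sigma^2}{\beta-4\sigma^2}
\left(\sigma^2\tr(A_t^2)+\|m_t\|^2\right)$. With probability at least
$1-\eta$,
\begin{multline*}
 \|f_0-f_{EWA}\|^2\le\inf_t\bigg\{\|f_0-\ft\|^2+\pen(t)+2\sigma^2\tr(A_t)\\
 +\frac{4\sigma^2}{\beta-4\sigma^2}\|m_t\|^2
 +\beta\ln\frac1{\pi_t^2\eta}\bigg\}.
\end{multline*}
\end{prop}

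\section{The general oracle inequality}

We return to arbitrary $\T$ and $V$. Here is the theorem we set out to prove,
in its most general form.

\begin{thm}[{\citet[Theorem A.1]{MLP}}]\label{thm:main}
Let $\delta\in[0,1]$, $\beta>4\sigma^2V$ and
$\beta\ge4\sigma^2V(1+4\delta)$. Set $\gamma=0$ if $\delta=0$, and otherwise
\[
 \gamma=\frac{\beta-4\sigma^2V(1+2\delta)
 -\sqrt{\beta-4\sigma^2V}\sqrt{\beta-4\sigma^2V(1+4\delta)}}
 {16\sigma^2\delta V^2}.
\]
Set $s_t=\dfrac{8\sigma^2(1-\delta)(1+2\gamma V)^2}{\beta-4\sigma^2V}\,B_t$.
If
\begin{equation}\label{eq:pen}
 \pen(t)\ge\frac{4\sigma^4}{\beta-4\sigma^2V}\tr(A_t^2)+s_t
 \qquad\text{for all }t\in\T,
\end{equation}
then the oracle inequalities hold with $(\gamma,s)$.
\end{thm}

Theorems 4.1 and 4.2 of \citep{MLP} are the cases $\delta=1$ and $\delta=0$,
with $V=\nu=1$.

The proof occupies Appendices~\ref{app:ext} to~\ref{app:proof}. It shows that
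the square roots, the factor $(1+2\gamma V)^2$ and the condition
$\beta\ge4\sigma^2V(1+4\delta)$ are all unnecessary. For instance, when
$V=\delta=1$ and $\beta=20\sigma^2$, the value $\gamma=1/2$ above can be
replaced by $1/10$.

The minimal temperature is left open in \citep{MLP}. Appendix~\ref{app:low},
which is not needed for Theorem~\ref{thm:main}, locates it for the weak
inequality with a penalty proportional to $\tr(A_t^2)$. For $V=1$, such an
inequality holds for every $\beta>2\sigma^2$ and fails for every
$\beta<2\sigma^2$. We do not treat $\beta=2\sigma^2$, nor the minimal
temperature for the sharp inequality.

\appendix

\section{Proofs of the oracle inequalities}

We first state a slightly stronger theorem with simpler constants. It follows
from two lemmas, one on the noise and one on the weights.

\subsection{An extended statement}
\label{app:ext}

\begin{thm}\label{thm:ext}
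Let $\beta>4\sigma^2V$, $\delta\in[0,1]$ and
$\kappa=\dfrac{2\sigma^2}{\beta-4\sigma^2V(1-\delta)}$. If
\[ \gamma\ge\delta\kappa,\qquad s_t\ge2(1-\delta)\kappa\|m_t\|^2
 \quad\text{for all }t\in\T, \]
and \eqref{eq:pen} holds, then the oracle inequalities hold with $(\gamma,s)$.
\end{thm}

This contains Theorem~\ref{thm:main}. Indeed, put
$p=\sqrt{\beta-4\sigma^2V}$ and $q=\sqrt{p^2-16\sigma^2V\delta}$, so that
$q\le p$ and $\kappa\le2\sigma^2/p^2$. The $s_t$ of Theorem~\ref{thm:main} is
admissible by \eqref{eq:B}. So is its $\gamma$, trivially if $\delta=0$, and
otherwise because
\[
 \gamma=\frac{(p-q)^2}{32\sigma^2\delta V^2}
 =\frac{8\sigma^2\delta}{(p+q)^2}\ge\frac{2\sigma^2\delta}{p^2}\ge\delta\kappa.
\]
Propositions~\ref{prop:weak} and~\ref{prop:sharp} are the cases $\delta=1$ and
$\delta=0$, with the smallest admissible $(\gamma,s)$, with $\nu=1$, and with
$\mu$ a Dirac mass.

\subsection{General scheme of the proof}

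The first lemma bounds an exponential moment without reference to the linear
term of the exponent.

\begin{lem}\label{lem:noise}
Let $F(w)=w^\top Qw+\ell^\top w+c$ be non-negative on $\R^n$, with $Q$
symmetric. If $0\prec P\preceq I$ and $P\preceq Q$, then
\[ \E\exp\left(\frac{\|W\|^2-F(W)}{2\sigma^2}\right)\le(\det P)^{-1/2}. \]
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. With
$\alpha=\theta/\sigma^2$, assumption \eqref{eq:subg} reads
$\E[\varphi(W-\theta)/\varphi(W)]\le1$ for all $\theta\in\R^n$. Let $w_0$ be
the minimizer of $F$, and average over $\theta$ with the possibly degenerate
law $\mathcal N(w_0,\sigma^2(P^{-1}-I))$. By convolution,
$\varphi(\cdot-\theta)$ averages to the density of
$\mathcal N(w_0,\sigma^2P^{-1})$. Tonelli's theorem therefore gives
\[
 \sqrt{\det P}\;\E\exp\left(
 \frac{\|W\|^2-(W-w_0)^\top P(W-w_0)}{2\sigma^2}\right)\le1 .
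\]
Finally, $F(w)=F(w_0)+(w-w_0)^\top Q(w-w_0)\ge(w-w_0)^\top P(w-w_0)$.
\end{proof}

The second lemma reduces the oracle inequalities to a bound for each pair of
estimators. For $t,u\in\T$, let
\[
 X_{t,u}=2W^\top(\ft-\fu)-\gamma\|\ft-\fu\|^2-2\sigma^2\tr(A_t)-\pen(t)-s_u .
\]

\begin{lem}\label{lem:weights}
If $\E e^{X_{t,u}/\beta}\le1$ for all $t,u\in\T$, then the oracle inequalities
hold with $(\gamma,s)$.
\end{lem}

\begin{proof}
The variable $S=\iint e^{X_{t,u}/\beta}d\pi(t)\,d\pi(u)$ has $\E S\le1$. Write
$L_t=\|f_0-\ft\|^2$. Up to a term that does not depend on $t$, we have
$\tilde r_t=L_t-2W^\top\ft+2\sigma^2\tr(A_t)+\pen(t)$. For $\nu\in N$, we also
have $\|\ft-\fu\|^2\le(1+\nu)L_t+(1+1/\nu)L_u$. Hence
\[ X_{t,u}\ge(aL_t-\tilde r_t)+(\tilde r_u-C_u), \]
where $a=1-(1+\nu)\gamma>0$ and
$C_u=\big(1+(1+1/\nu)\gamma\big)L_u+\price(u)\ge0$. The variables $t$ and $u$
are now separated, and the definition of $\rho$ gives
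\[
 S\ge\int e^{aL/\beta}d\rho\int e^{-\tilde r/\beta}d\pi
 \int e^{(\tilde r-C)/\beta}d\pi
 \ge e^{a\|f_0-f_{EWA}\|^2/\beta}\left(\int e^{-C/(2\beta)}d\pi\right)^2,
\]
by Jensen's inequality for the first factor and the Cauchy--Schwarz inequality
for the other two. If $\KL(\mu,\pi)$ and $\int C\,d\mu$ are finite, Jensen's
inequality also gives
\[
 \int e^{-C/(2\beta)}d\pi
 \ge\int\exp\Big(-\frac C{2\beta}-\ln\frac{d\mu}{d\pi}\Big)d\mu
 \ge\exp\Big(-\frac1{2\beta}\int C\,d\mu-\KL(\mu,\pi)\Big).
\]
Thus, simultaneously for all $\nu\in N$ and all $\mu$,
\[ a\|f_0-f_{EWA}\|^2\le\int C\,d\mu+2\beta\KL(\mu,\pi)+\beta\ln S . \]
Divide by $a$, noting that $1/a=1+\epsilon'(\nu)$ and
$\big(1+(1+1/\nu)\gamma\big)/a=1+\epsilon(\nu)$. By Markov's inequality,
$S\le1/\eta$ with probability at least $1-\eta$, which gives \eqref{eq:prob}.
Using $\ln S\le S-1$ and taking expectations gives \eqref{eq:exp}.
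\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}
\label{app:proof}

Fix $t,u\in\T$. Put $D=A_t-A_u$ and $d=m_t-m_u$, so that $\ft-\fu=DW+d$ and
$D\preceq A_t\preceq VI$. Put $\lambda=2\sigma^2/\beta$ and
\begin{equation}\label{eq:h}
 h(w)=2w^\top(Dw+d)-\kappa\|z(w)\|^2,\qquad z(w)=\delta Dw+d .
\end{equation}
By the definition of $\kappa$,
\[
 h(w)=2(1-\delta)w^\top Dw+\big(2w^\top z-\kappa\|z\|^2\big)
 \le\Big(2(1-\delta)V+\frac1\kappa\Big)\|w\|^2=\frac{\|w\|^2}{\lambda}.
\]
So $F(w)=\|w\|^2-\lambda h(w)$ is non-negative. The matrix of its quadratic
part is
\[ Q=I-2\lambda D+\lambda\kappa\delta^2D^2\succeq P:=I-2\lambda A_t, \]
and $0\prec P\preceq I$ because $2\lambda V<1$. We apply
Lemma~\ref{lem:noise}, and then the inequality
\begin{equation}\label{eq:log}
 -\ln(1-x)=\sum_{k\ge1}\frac{x^k}k\le x+\frac{x^2}{2(1-x)},\qquad0\le x<1,
\end{equation}
to the eigenvalues of $2\lambda A_t$. This gives
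\begin{equation}\label{eq:mgf}
 \beta\ln\E e^{h(W)/\beta}\le-\frac\beta2\ln\det(I-2\lambda A_t)
 \le2\sigma^2\tr(A_t)+\frac{4\sigma^4}{\beta-4\sigma^2V}\tr(A_t^2).
\end{equation}

Since $z(W)=\delta(\ft-\fu)+(1-\delta)(m_t-m_u)$, the convexity of
$\|\cdot\|^2$ and the assumptions on $(\gamma,s)$ give
$\kappa\|z(W)\|^2\le\gamma\|\ft-\fu\|^2+s_t+s_u$. Together with
\eqref{eq:pen}, this yields
\[
 X_{t,u}\le h(W)-2\sigma^2\tr(A_t)-\frac{4\sigma^4}{\beta-4\sigma^2V}\tr(A_t^2).
\]
Hence $\E e^{X_{t,u}/\beta}\le1$ by \eqref{eq:mgf}, and
Lemma~\ref{lem:weights} applies. This proves Theorem~\ref{thm:ext}, and with
it Theorem~\ref{thm:main}. \qed

\subsection{The case of low temperatures}
\label{app:low}

When $\delta=1$, a better choice of $P$ halves the temperature.

\begin{thm}\label{thm:low}
If $\beta>2\sigma^2V$ and
$\pen(t)\ge\frac{2\sigma^4}{\beta-2\sigma^2V}\tr(A_t^2)$ for all $t\in\T$,
then the oracle inequalities hold with $\gamma=2\sigma^2/\beta$ and $s=0$.
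\end{thm}

\begin{proof}
Keep the notation $D,d,\lambda$, so that $\gamma=\lambda$. Take
$F(w)=\|w-\lambda(Dw+d)\|^2$, for which $Q=(I-\lambda D)^2$. Take
$P=(I-\lambda D_+)^2$, where $D_+$ is obtained from $D$ by replacing its
negative eigenvalues with $0$. As $D\preceq A_t$ and $A_t\succeq0$, the
min-max principle shows that the ordered eigenvalues of $D_+$ are at most
those of $A_t$. Since $\lambda V<1$, we get $0\prec P\preceq I$, $P\preceq Q$
and $\sqrt{\det P}\ge\det(I-\lambda A_t)$. By Lemma~\ref{lem:noise} and
\eqref{eq:log},
\begin{align*}
 \beta\ln\E\exp\frac{2W^\top(\ft-\fu)-\gamma\|\ft-\fu\|^2}{\beta}
 &\le-\beta\ln\det(I-\lambda A_t)\\
 &\le2\sigma^2\tr(A_t)+\frac{2\sigma^4}{\beta-2\sigma^2V}\tr(A_t^2).
\end{align*}
So $\E e^{X_{t,u}/\beta}\le1$, and Lemma~\ref{lem:weights} concludes.
\end{proof}

Here $N$ is non-empty exactly when $\beta>2\sigma^2$. For deterministic
candidates and Gaussian white noise, this is the familiar condition that the
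likelihood be raised to a power less than one \citep{BPY}.

The threshold cannot be lowered. Let $\beta<2\sigma^2$, and choose $\tau>0$
with $\tau^2<1-\beta/(2\sigma^2)$. Take $W\sim\mathcal N(0,\sigma^2I)$,
$f_0=b=0$, $\T=\{1,\dots,n\}$, $A_t=0$ and $\pen=0$. With $(e_j)$ the
canonical basis and $R=\sigma\sqrt{2\ln(n-1)}$, set
\[
 b_n=0,\quad\pi_n=\frac12,\qquad
 b_j=R(e_j+\tau e_n),\quad\pi_j=\frac1{2(n-1)}\quad(j<n).
\]
As $n\to\infty$, we have $\max_{j<n}W_j/R\to1$ and $W_n/R\to0$ in probability.
Therefore
\[
 \frac1{R^2}\max_{j<n}\ln\frac{\rho_j}{\rho_n}
 =\frac{2(\max_{j<n}W_j+\tau W_n)/R-1-\tau^2}{\beta}-\frac1{2\sigma^2}
 \longrightarrow\frac{1-\tau^2}\beta-\frac1{2\sigma^2}>0,
\]
and $\rho_n\to0$ in probability. The last coordinate of $f_{EWA}$ is
$\tau R(1-\rho_n)$, so $\|f_0-f_{EWA}\|^2\to\infty$ in probability. On the
other hand, the candidate $t=n$ has zero loss, zero price when $s=0$, and
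prior mass $1/2$. Hence \eqref{eq:prob} cannot hold with $s=0$ and with
constants $\epsilon,\epsilon'$ independent of $n$.

\end{document}
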